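# Limits of Cooperation Under the Convex Hull Condition in Byzantine Resilient Distributed Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A common way to protect cooperative stochastic gradient descent (SGD) from Byzantine agents is to keep every aggregated state in the convex hull of the normal agents' estimates. We study how much $n$ agents in dimension $d$, at most $f$ of them Byzantine, can gain from cooperation under this condition. The objective is smooth and strongly convex, and the gradient noise has bounded variance. We first show that no way of selecting centerpoints guarantees convergence, even without an attack, which contradicts a theorem of Li, Abbas, Shabbir, and Koutsoukos. We then prove that no rule satisfying the condition improves the worst-case mean-square deviation of noncooperative SGD by more than a factor $O(\max\{1,n/(df)\})$. This holds even for rules that have unlimited memory and know the optimum. Finally, for complete graphs with consistent broadcast, we construct a rule that attains this limit at every iteration, up to a transient and a factor that depends only on the condition number.**

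***Index Terms*—Byzantine attacks, centerpoint, convex validity, cooperation gain, distributed learning, lower bounds.**

## I. Introduction

Robots that learn a common model exchange their estimates in order to average out noise. When some robots may lie, it is natural to require that aggregation never moves a normal robot outside the convex hull of the normal estimates. Li *et al.* [1] build their framework on this condition and enforce it with centerpoints when $f<n/(d+1)$. They state that it yields convergence at rate $O(1/i)$, where $i$ is the iteration, and they argue that it preserves the benefit of cooperation.

An agent that ignores its neighbors also satisfies the condition and also converges at rate $O(1/i)$. The value of the framework therefore depends on how far it can reduce the error below that of learning alone. We show that the answer is governed by

$$\rho\triangleq\min\{1,\,df/n\}.$$

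The article makes three contributions.

1) We give a quadratic problem on which every selection from the safe region, and hence every centerpoint rule, has a nonvanishing error without any attack. Thus Theorem 1 and Propositions 1 and 2 of [1] do not hold as stated.

2) We prove that every rule satisfying the convex hull condition has, in the worst case, a mean-square deviation (MSD) of $\Omega(\rho)$ times the noncooperative level. At the largest $f$ allowed in [1], cooperation can therefore guarantee only a constant gain, however large the network is. The hard problem depends on the iteration at which the error is measured. For constant stepsizes and $2\ln(4d)\le f\le n/2$, we also give a single problem on which the bound holds in steady state, up to a factor $O(\log(n/f))$.

3) We construct a rule that satisfies the condition and, apart from a transient, has MSD at most $O(\kappa^2\rho)$ times the noncooperative level, where $\kappa$ is the condition number. The guarantee holds at every iteration and under every attack. The rule uses memory and consistent broadcast on a complete graph. For bounded $\kappa$, the lower bound is thus tight in $n$, $d$, and $f$.

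Section II reviews earlier results, and Section III sets up the model. Section IV proves the lower bounds, Section V gives the matching rule, and Section VI discusses what remains open.

## II. Related Work

*Convex Validity:* The convex hull condition comes from Byzantine vector consensus, where Helly's theorem shows that the safe region is nonempty if $n>(d+1)f$ [2]. The closest results to ours concern a single aggregation of worst-case inputs. Cambus and Melnyk [3] and Cambus *et al.* [4] show that the best approximation ratio for the normal centroid under this condition is $2d$. Weaker validity conditions are studied in [5]. We borrow from [3], [4] the idea of clusters in linearly independent directions that share a large common component. Their bounds do not cover learning, where the inputs are random, an agent may keep its own estimate, and aggregation errors accumulate over time.

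*Bias of Resilient Aggregation:* Medians are known to bias SGD when the gradients are skewed [6], [7]. Karimireddy *et al.* [7] prove an error floor proportional to $f/n$ for permutation-invariant algorithms under attack, and they remove it with momentum. Ruan *et al.* [8] prove floors for a worst-case aggregator with a given robustness coefficient. Noise-dependent floors also appear in the decentralized upper bounds of [9]. Our lower bounds apply to the best rule in the class, allow arbitrary use of history, and grow with $d$. For quadratic problems, optimal aggregation without the convex hull condition gives the factor $f/n$ [10]; see Remark 2.

*Aggregation With Memory:* Our rule monitors running sums of the agents' updates, an idea of Alistarh *et al.* [11]. It postpones contributions instead of discarding them, as in error feedback [12], and it conserves a weighted sum, as in push-sum [13]. The new difficulty is that a postponed contribution can only be delivered later through an actual state in the convex hull, and that state itself counts toward the error.

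## III. Problem Formulation

### A. Distributed Learning

There are $n$ agents on a complete graph, and $1\le f<n$. An unknown fixed set $\mathcal F$ of at most $f$ agents is Byzantine, and $\mathcal N=[n]\setminus\mathcal F$ is the set of normal agents. The goal is to minimize $F(\theta)=\mathbb E[\ell(\theta;\xi)]$ over $\mathbb R^d$. All agents start at the same point $\theta_0$. At iteration $i\ge1$, normal agent $k$ draws a fresh independent copy $\xi_{k,i}$ of $\xi$ and computes

$$\hat\theta_{k,i}=\theta_{k,i-1}-\alpha_i\nabla\ell(\theta_{k,i-1};\xi_{k,i}).\tag{1}$$

An *aggregation rule* then determines $\theta_{k,i}$. It may use the whole history, randomness, and additional messages. Byzantine agents may send anything, and they know everything except future samples.

*Assumption 1:* (Objective) $F$ is $c$-strongly convex and has an $L$-Lipschitz gradient. Its minimizer is $\theta^*$, and $\kappa\triangleq L/c$.

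*Assumption 2:* (Noise) For every $\theta$, we have $\mathbb E[\nabla\ell(\theta;\xi)]=\nabla F(\theta)$ and $\mathbb E\|\nabla\ell(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$.

*Assumption 3:* (Stepsizes) $0<\alpha_1\le1/L$ and $0\le1/\alpha_{i+1}-1/\alpha_i\le c$ for all $i$.

Assumption 3 covers constant stepsizes and the stepsizes $\beta/(\gamma+i)$ with $\beta>1/c$ used in [1]. It implies that $\Lambda_i\triangleq c\sum_{s\le i}\alpha_s\to\infty$. We measure performance by

$$\mathrm{MSD}_i\triangleq\frac1{|\mathcal N|}\sum_{k\in\mathcal N}\mathbb E\|\theta_{k,i}-\theta^*\|^2.$$

We use the standard contraction bound

$$\|x-\tau\nabla F(x)-\theta^*\|\le(1-c\tau)\|x-\theta^*\|,\qquad 0\le\tau\le1/L.\tag{2}$$

For noncooperative SGD, where $\theta_{k,i}=\hat\theta_{k,i}$, it gives $\mathrm{MSD}_i\le(1-c\alpha_i)^2\mathrm{MSD}_{i-1}+\alpha_i^2\sigma^2$. Since $(1-c\alpha_i)\alpha_{i-1}\le\alpha_i$, induction yields

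$$\mathrm{MSD}_i\le e^{-2\Lambda_i}\|\theta_0-\theta^*\|^2+\alpha_i\sigma^2/c.\tag{3}$$

We call $\alpha_i\sigma^2/c$ the *noncooperative level*.

### B. Safe Aggregation

*Definition 1:* (Safe Rule) A rule is safe if, for every $\mathcal F$ and every Byzantine behavior, almost surely

$$\theta_{k,i}\in\mathrm{Conv}\{\hat\theta_{l,i}:l\in\mathcal N\}\quad\text{for all }k\in\mathcal N,\ i\ge1.\tag{4}$$

This is condition (7) of [1]. A rule that satisfies that condition on a sparser graph is also safe, so the lower bounds for safe rules hold on every graph.

*Definition 2:* (Safe Region) For $x_1,\dots,x_n\in\mathbb R^d$,

$$\mathrm{Safe}_f(x_1,\dots,x_n)\triangleq\bigcap_{|B|=f}\mathrm{Conv}\{x_l:l\notin B\}.$$

If $n>(d+1)f$, this region contains every centerpoint [1, Lemma 3]. A safe rule need not select from it, because each agent can trust its own estimate. What safety does force is the following.

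*Lemma 1:* Run a safe rule with $\mathcal F=\emptyset$. Almost surely, for all $i$, $k$, and $B\subseteq[n]\setminus\{k\}$ with $|B|\le f$,

$$\theta_{k,i}\in\mathrm{Conv}\{\hat\theta_{l,i}:l\notin B\}.$$

*Proof:* The run has the same law as the run in which the agents of $B$ are Byzantine but simulate normal agents. Apply (4) to that run, for each of the finitely many sets $B$. □

## IV. Limits of Resilient Distributed Learning

All examples in this section are *quadratic problems*, by which we mean $\ell(\theta;\xi)=\frac c2\|\theta-\xi\|^2$ with bounded $\xi$. The velocity estimation task in [1] uses this loss. Here $\theta^*=\mathbb E\xi$, and Assumption 2 holds whenever $c^2\mathbb E\|\xi\|^2\le\sigma^2$. We fix $c,\sigma>0$ and stepsizes satisfying Assumption 3, and we take $\mathcal F=\emptyset$ throughout the section.

Let $\eta_i=c\alpha_i\in(0,1]$ and $P_i=\prod_{s\le i}(1-\eta_s)\le e^{-\Lambda_i}$. The shifted states $y_{k,i}=\theta_{k,i}-P_i\theta_0$ and $\hat y_{k,i}=\hat\theta_{k,i}-P_i\theta_0$ satisfy

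$$y_{k,0}=0,\qquad\hat y_{k,i}=(1-\eta_i)y_{k,i-1}+\eta_i\xi_{k,i},\tag{5}$$

and Lemma 1 applies to them unchanged.

For $h\le d$, put $u_1=e_1$ and $u_j=e_1+e_j$ for $2\le j\le h$. Define the linear functionals $\phi_1(x)=x_1-x_2-\dots-x_h$ and $\phi_j(x)=x_j$ for $2\le j\le h$. Then $\phi_j(u_l)$ is $1$ if $j=l$ and $0$ otherwise, and $\sum_j\phi_j(x)$ is the first coordinate of $x$.

### A. Selections From the Safe Region

*Theorem 1:* Let $n>(d+1)f$. There is a quadratic problem satisfying Assumption 2 on which every rule with $\theta_{k,i}\in\mathrm{Safe}_f(\hat\theta_{1,i},\dots,\hat\theta_{n,i})$ for all $k,i$ has

$$\liminf_{i\to\infty}\mathrm{MSD}_i\ge\frac1{25}\cdot\frac{df}{n}\Big(\frac f{2n}\Big)^{1/f}\frac{\sigma^2}{c^2}.$$

The estimates are almost surely in general position at every iteration.

*Proof:* Let $h=d$ and $p=\frac f{en}(\frac f{2n})^{1/f}$. Let $u$ equal each $u_j$ with probability $p$, and let $u=0$ otherwise. Set $\xi=\lambda(u+\delta\omega)$, where $\omega$ is independent and uniform in the unit ball, $0<\delta<p/(2\sqrt d)$, and $c^2\lambda^2(2dp+\delta^2)=\sigma^2$. Since $\xi$ has a density, general position follows.

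Fix $j$, and let $b_i$ be the $(f+1)$th largest of $\phi_j(\xi_{1,i}),\dots,\phi_j(\xi_{n,i})$. The probability that more than $f$ agents draw $u=u_j$ at iteration $i$ is at most

$$\frac{(np)^{f+1}}{(f+1)!}\le\frac{np}f\Big(\frac{enp}f\Big)^f=\frac p2.$$

Since $|\phi_j(\omega)|\le\sqrt d$, we have $\mathbb Eb_i\le\lambda(p/2+\delta\sqrt d)$.

On the safe region, a linear functional is at most its $(f+1)$th largest value on the inputs. By (5),

$$\max_k\phi_j(y_{k,i})\le(1-\eta_i)\max_k\phi_j(y_{k,i-1})+\eta_ib_i.$$

Hence $\mathbb E\phi_j(y_{k,i})\le\lambda(p/2+\delta\sqrt d)$ for all $j,k,i$. The first coordinate of $\theta^*$ is $d\lambda p$, and $P_i\to0$. Summing over $j$ and using Jensen's inequality gives

$$\liminf_i\mathrm{MSD}_i\ge d^2\lambda^2(p/2-\delta\sqrt d)^2.$$

As $\delta\to0$, the right side tends to $dp\sigma^2/(8c^2)$. Since $8e<25$, a small enough $\delta$ suffices. □

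*Remark 1:* The example satisfies Assumptions 1–3 of [1], including boundedness of the iterates, so it contradicts Theorem 1 and Propositions 1 and 2 there. The gap is in the step from (10) to (11) in [1]. The combination weights of a centerpoint depend on the samples, so they cannot be taken outside the expectation. That step is valid for weights fixed in advance.

### B. Arbitrary Safe Rules

A safe rule cannot pass on a direction that only $f$ agents have observed. We therefore divide rare samples into about $d/2$ classes, each of which usually occurs at most $f$ times. For fixed $f$ and large $d$, some classes will occur more often, and a rule could use them to compensate for the others. A random perturbation in the remaining coordinates prevents this.

*Theorem 2:* Let $n>f\ge1$ and $d\ge1$, and let $T$ satisfy $\Lambda_T\ge1$. There is a quadratic problem satisfying Assumption 2, with $\theta_0=\theta^*$, on which every safe rule has

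$$\mathrm{MSD}_T\ge\frac{\rho\,\sigma^2}{170\,c^2\,T}.$$

The problem depends on $T$, and the rule may depend on the problem.

*Proof:* Let $h=\min\{\lceil d/2\rceil,\lfloor n/f\rfloor\}$, so that $\rho/2\le hf/n\le1$. Put $p=hf/(8nT)$, and define $\lambda$ by $3c^2\lambda^2p=\sigma^2$. With probability $1-p$, let $\xi=0$. Otherwise let

$$\xi=\lambda(u_J+\omega).$$

Here the *class* $J$ is uniform in $[h]$, and $\omega$ is independent and uniform in the unit ball of $\mathrm{span}(e_{h+1},\dots,e_{2h-1})$, with $\omega=0$ if $h=1$. Then $c^2\mathbb E\|\xi\|^2\le\sigma^2$ and $\|\theta^*\|\ge\lambda p$.

Consider the nonzero samples drawn in iterations $1,\dots,T$. Call a class and its samples *heavy* if the class occurs more than $f$ times, and *light* otherwise. The number $X_j$ of samples of class $j$ is binomial with mean $f/8$. Therefore

$$\mathbb E[X_j\mathbf 1\{X_j>f\}]=\frac f8\Pr[\mathrm{Bin}(nT-1,p/h)\ge f]\le\frac f8\Big(\frac e8\Big)^f\le\frac1{16}.$$

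By Markov's inequality, with probability at least $15/16$ there are at most $h-1$ heavy samples. Given the classes, their components $\omega$ are independent and have a density in dimension $h-1$. So on this event the heavy samples are almost surely linearly independent. Fix such an outcome for which the conclusion of Lemma 1 also holds.

Let $\mathcal K$ be the convex cone generated by all the samples, and let $\phi=\sum_{j\text{ light}}\phi_j$. Then $\phi\ge0$ on $\mathcal K$, and the face $\mathcal K_0=\{y\in\mathcal K:\phi(y)=0\}$ is generated by the heavy samples. Each point of $\mathcal K_0$ has a unique expansion in those samples. We claim that, up to iteration $T$, the shifted state $y$ of each agent $k$ has the following properties, both before and after aggregation.

- (a) $y\in\mathcal K$.
- (b) $\phi_j(y)=0$ for every light class $j$ of which $k$ draws no sample.
- (c) If $y\in\mathcal K_0$, then its expansion uses only samples drawn by $k$.

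The properties hold initially. The SGD step (5) clearly preserves (a) and (b). It preserves (c) because a sum of two points of $\mathcal K$ lies in $\mathcal K_0$ only if both do.

Aggregation preserves (a) by convexity. For (b), apply Lemma 1 with $B$ the set of at most $f$ agents that draw class $j$. For (c), suppose that $y_{k,i}\in\mathcal K_0$, and let $v$ be a heavy sample drawn by an agent $l\ne k$. By Lemma 1 with $B=\{l\}$, the point $y_{k,i}$ is a convex combination of points $\hat y_{l',i}$ with $l'\ne l$. Those with positive weight lie in the face $\mathcal K_0$, and by (c) none of them uses $v$. Hence $y_{k,i}$ does not use $v$, which proves the claim.

If agent $k$ draws only zero samples, then (b) and (c) give $y_{k,T}=0$, that is, $\theta_{k,T}=P_T\theta^*$. Agent $k$ draws a nonzero sample with probability at most $Tp\le1/8$. Thus $\theta_{k,T}=P_T\theta^*$ with probability at least $3/4$, and

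$$\mathrm{MSD}_T\ge\frac34(1-e^{-1})^2\lambda^2p^2=(1-e^{-1})^2\frac{hf}{n}\cdot\frac{\sigma^2}{32c^2T}\ge\frac{\rho\sigma^2}{170c^2T}.\qquad\square$$

*Remark 2:* The factor $d$ is caused by (4). For $n\ge3f$, there is an aggregator whose squared distance from the mean of any $n-f$ of its inputs is $O(f/n)$ times their empirical variance [10]. On a quadratic problem with $\theta_0=\theta^*$, the noncooperative iterates are independent and unbiased. By (3), applying this aggregator to them gives an estimate with error $O(f/n)\,\alpha_i\sigma^2/c$ under any attack.

### C. Steady-State Performance

Li *et al.* assess cooperation by the steady-state MSD at a constant stepsize. In that regime every class is eventually seen by every agent, but old samples fade.

*Proposition 1:* Let $\alpha_i=\alpha$ and $2\ln(4d)\le f\le n/2$. There is a quadratic problem satisfying Assumption 2, depending on $\alpha$, on which every safe rule has, for every $\theta_0$,

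$$\liminf_{i\to\infty}\mathrm{MSD}_i\ge\frac{\rho}{4096\ln(16n/f)}\cdot\frac{\alpha\sigma^2}c.$$

*Proof:* Put $\eta=c\alpha$ and

$$h=\min\Big\{d,\Big\lfloor\frac n{2f}\Big\rfloor\Big\},\qquad H=\Big\lceil\frac{\ln(16n/f)}\eta\Big\rceil,\qquad p=\frac f{16nH}.$$

Let $\xi=\lambda u_j$ with probability $p$ for each $j\in[h]$, and let $\xi=0$ otherwise, where $2c^2\lambda^2hp=\sigma^2$.

Fix $j$. Let $v_{j,i}^{(1)}\ge\dots\ge v_{j,i}^{(n)}\ge0$ be the sorted values $\phi_j(y_{k,i})$, and let $V_{j,i}$ be the sum of the first $f+1$ of them. By Lemma 1, an agent's value after aggregation is at most the larger of its own value and the $(f+1)$th largest value. Aggregation therefore increases none of the first $f+1$ order statistics. If $X$ samples of class $j$ are drawn at iteration $i$, then (5) gives

$$V_{j,i}\le(1-\eta)V_{j,i-1}+\eta\lambda X,\qquad v_{j,i}^{(r+X)}\le(1-\eta)v_{j,i-1}^{(r)}\quad(r+X\le f+1).$$

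The first inequality implies $\mathbb EV_{j,i}\le\lambda np$. If class $j$ occurs at most $f/2$ times in iterations $i-H+1,\dots,i$, the second implies

$$v_{j,i}^{(f+1)}\le(1-\eta)^H\frac{V_{j,i-H}}{f/2}\le\frac{V_{j,i-H}}{8n}.$$

The number of occurrences is binomial with mean $f/16$. It exceeds $f/2$ with probability at most $(e/8)^{f/2}\le e^{-f/2}\le1/(4d)$.

A union bound over $j$ and Markov's inequality show that, for each $i\ge H$, we have $\sum_jv_{j,i}^{(f+1)}\le h\lambda p/2$ with probability at least $1/2$. On this event, the first coordinate of $y_{k,i}$ is at most $h\lambda p/2$ for at least $n-hf\ge n/2$ agents. The first coordinate of $\theta^*$ is $h\lambda p$, and $P_i\to0$, so

$$\liminf_i\mathrm{MSD}_i\ge\frac{(h\lambda p)^2}{16}=\frac{hp\sigma^2}{32c^2}.$$

The claim follows from $H\le2\ln(16n/f)/\eta$ and $hf/n\ge\rho/4$. □

## V. Resilient Aggregation With Optimal Gain

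We now construct a rule that matches Theorem 2. It must avoid the bias of Theorem 1, which arises because extreme estimates are discarded. In our rule, $O(df)$ agents, called *holdouts*, retain the part of their estimate that cannot yet be averaged safely. A new holdout shrinks its offset from the other agents and receives a proportionally larger weight. This preserves its contribution to the weighted average while keeping its own error small.

### A. Safe Weighted Averages

Let $m\triangleq df+d+2f\le4df$.

*Lemma 2:* Let $n\ge m$, $x_1,\dots,x_n\in\mathbb R^d$, and $\pi_1,\dots,\pi_n>0$, and let $D\subseteq[n]$ have size $2f$. There exist $z\in\mathrm{Safe}_f(x_1,\dots,x_n)$ and $w\in[0,1]^n$ such that $w_k=1$ on $D$, at most $m$ entries of $w$ are nonzero, and

$$\sum_k(1-w_k)\pi_k(x_k-z)=0.\tag{6}$$

*Proof:* Consider the polytope of vectors $w\in[0,1]^n$ with $w_k=1$ on $D$ and $\sum_{k\notin D}w_k\le df$. Let $Q$ be its image under

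$$w\mapsto\frac{\sum_k(1-w_k)\pi_kx_k}{\sum_k(1-w_k)\pi_k}.$$

The denominator is positive because $n>df+2f$. The map is linear-fractional, so $Q$ is compact and convex.

We apply Helly's theorem to $Q$ and the hulls in Definition 2. Any $d+1$ of the hulls share an input point, because $n>(d+1)f$. Given $d$ hulls, which omit the sets $B_1,\dots,B_d$, take $w$ to be the indicator of $D\cup B_1\cup\dots\cup B_d$. Its image lies in $Q$ and in all $d$ hulls. Hence there is a point $z\in Q\cap\mathrm{Safe}_f$.

For this $z$, minimize $\sum_{k\notin D}w_k$ over all $w\in[0,1]^n$ that equal $1$ on $D$ and satisfy the $d$ linear equations (6). The minimum is at most $df$ and is attained at a vertex. That vertex has at most $d$ fractional entries, and at most $df$ entries equal to $1$ outside $D$. □

### B. Deferred Averaging

If $n<10^4\kappa^2m$, the rule is noncooperative SGD. Otherwise, put

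$$\varepsilon=\sqrt{\frac mn}\le\frac1{100\kappa},\qquad q_1=\frac\varepsilon m,\qquad q_0=\frac{1-\varepsilon}{n-m},\qquad\bar\tau=\frac1{200\kappa L}.$$

Note that $q_0\le1/n\le q_1$ and $mq_1^2=1/n$.

Each agent sends its estimate by *consistent broadcast*, meaning that all normal agents receive the same vector from it. Since $n>3f$, this can be implemented over point-to-point links with $f+1$ rounds of messages per iteration [14].

The iterations are divided into *epochs*. An epoch ends as soon as its stepsizes sum to at least $\bar\tau$. Within an epoch, we number the iterations $t=1,\dots,T$ and write $\hat x_{k,t}$ for the vector broadcast by agent $k$. The epoch starts from a common state $z_0$, with $x_{k,0}=z_0$ and $S_{k,0}=0$ for all $k\in[n]$, and with holdout set $K_0=[m]$. At iteration $t$, every normal agent performs the following steps for all $k\in[n]$. Choices are resolved by a common measurable convention.

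1) Set $\pi_{k,t}=q_1$ if $k\in K_{t-1}$, and $\pi_{k,t}=q_0$ otherwise.

2) Update the running sum $S_{k,t}=S_{k,t-1}+\pi_{k,t}(\hat x_{k,t}-x_{k,t-1})$. Let $a_{k,t}=\max_{s\le t}\|S_{k,s}\|$, and let $D_t$ consist of the $2f$ agents with the largest $a_{k,t}$.

3) Apply Lemma 2 to the points $\hat x_{k,t}$, the weights $\pi_{k,t}$, and the set $D_t$ to obtain $z_t$ and $w_{k,t}$. Choose a set $K_t$ of size $m$ that contains every $k$ with $w_{k,t}>0$.

4) Set

$$x_{k,t}=z_t+\frac{w_{k,t}\pi_{k,t}}{q_1}(\hat x_{k,t}-z_t).\tag{7}$$

Normal agent $k$ takes $x_{k,t}$ as its new state if $t<T$, and it takes $z_T$ if $t=T$. In both cases, the state lies on the segment between its own estimate and a point of the safe region. The rule is therefore safe. Its weights satisfy

$$\sum_k\pi_{k,t}=1,\qquad\sum_k\pi_{k,t}^2\le2/n.\tag{8}$$

### C. Convergence Analysis

The first lemma holds for every sequence of broadcast vectors. Define

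$$M_{k,t}=q_1(x_{k,t}-z_t),\qquad A_t=\Big(m\sum_{k\in\mathcal N}a_{k,t}^2\Big)^{1/2},\qquad r_t=\max_{s\le t}\|z_s-z_0\|.$$

*Lemma 3:* For every $t\le T$,

$$\Big(\frac1n\sum_{k\in\mathcal N}\|x_{k,t}-z_t\|^2\Big)^{1/2}=\Big(m\sum_{k\in\mathcal N}\|M_{k,t}\|^2\Big)^{1/2}\le2A_t+2\varepsilon r_t,\tag{9}$$

$$\Big\|z_t-z_0-\sum_{k\in\mathcal N}S_{k,t}\Big\|\le3A_t+3\varepsilon r_t.\tag{10}$$

*Proof:* An agent outside $K_{t-1}$ has $x_{k,t-1}=z_{t-1}$. Hence $M_{k,t-1}=\pi_{k,t}(x_{k,t-1}-z_{t-1})$ for all $k$. By (6)–(8),

$$\sum_kM_{k,t}=\sum_k\pi_{k,t}(\hat x_{k,t}-z_t)=\sum_k(M_{k,t-1}+S_{k,t}-S_{k,t-1})-(z_t-z_{t-1}).$$

Summing over time gives the conservation law

$$z_t-z_0=\sum_{k\in[n]}(S_{k,t}-M_{k,t}).\tag{11}$$

Let $Z_t=\mathrm{Conv}\{z_0,\dots,z_t\}$. Let $\mathcal C_{k,t}$ be the convex hull of $0$ and the vectors $S_{k,s}$ with $1\le s\le t$ and $w_{k,s}<1$. We show by induction that

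$$q_1x_{k,t}-S_{k,t}\in q_1Z_t-\mathcal C_{k,t}.\tag{12}$$

This is clear for $t=0$. For $t\ge1$, write $w=w_{k,t}$. If $k\in K_{t-1}$, then

$$q_1x_{k,t}-S_{k,t}=w(q_1x_{k,t-1}-S_{k,t-1})+(1-w)(q_1z_t-S_{k,t}).$$

If $k\notin K_{t-1}$, then $x_{k,t-1}=z_{t-1}$ and $S_{k,t-1}\in\mathcal C_{k,t}$, and

$$q_1x_{k,t}-S_{k,t}=\big[(q_1-wq_0)z_t+wq_0z_{t-1}\big]-\big[wS_{k,t-1}+(1-w)S_{k,t}\big].$$

In both cases $S_{k,t}$ appears on the right only if $w<1$, so (12) follows by convexity. In particular, $S_{k,t}-M_{k,t}$ is within distance $2q_1r_t$ of $\mathcal C_{k,t}$.

It follows that $\|M_{k,t}\|\le2a_{k,t}+2q_1r_t$. At most $m$ of the vectors $M_{k,t}$ are nonzero, which gives (9). By the Cauchy–Schwarz inequality, we also obtain

$$\sum_{k\in\mathcal N}\|M_{k,t}\|\le2A_t+2\varepsilon r_t.\tag{13}$$

Now let $b\in\mathcal F$. If $w_{b,s}<1$, then $b\notin D_s$. The set $D_s$ contains at least $f$ normal agents, and each of them has $a_{k,s}\ge\|S_{b,s}\|$. Every point of $\mathcal C_{b,t}$ therefore has norm at most $A_t/\sqrt{mf}$. Since $2f\le m$,

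$$\sum_{b\in\mathcal F}\|S_{b,t}-M_{b,t}\|\le f\Big(\frac{A_t}{\sqrt{mf}}+2q_1r_t\Big)\le A_t+\varepsilon r_t.$$

Together with (11) and (13), this proves (10). □

The error in (10) is controlled by the running sums of the normal agents, in which noise cancels. As a result, a whole epoch behaves like one accurate gradient step.

*Lemma 4:* Under Assumptions 1–3, consider an epoch whose first stepsize is $\alpha$ and whose stepsizes sum to $\tau$. Then $\bar\tau\le\tau\le1/L$, and there is a random variable $\Xi\ge0$ with $\mathbb E\Xi^2\le16\varepsilon^2\sigma^2\alpha\tau$ such that

$$\|z_T-\theta^*\|\le(1-0.8c\tau)\|z_0-\theta^*\|+65\,\Xi,\tag{14}$$

$$\Big(\frac1{|\mathcal N|}\sum_{k\in\mathcal N}\|x_{k,t}-\theta^*\|^2\Big)^{1/2}\le2\|z_0-\theta^*\|+24\,\Xi\qquad(t<T).\tag{15}$$

The proof is in Appendix A.

*Theorem 3:* There is an absolute constant $C$ with the following property. Under Assumptions 1–3, deferred averaging on the complete graph with consistent broadcast is safe, and for every Byzantine behavior and every $i\ge1$,

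$$\mathrm{MSD}_i\le Ce^{-1.6\Lambda_i}\|\theta_0-\theta^*\|^2+C\min\{1,\kappa^2\rho\}\frac{\alpha_i\sigma^2}c.$$

*Proof:* If $n<10^4\kappa^2m$, then $\kappa^2\rho\ge1/(4\cdot10^4)$, and (3) gives the claim. Assume that $n\ge10^4\kappa^2m$.

Let $i_j$ be the last iteration of epoch $j$, with $i_0=0$, and put $Y_j=\mathrm{MSD}_{i_j}^{1/2}$. Let $b=12400\,\kappa\varepsilon\sigma/\sqrt c$, and let $\tau$ be the sum of the stepsizes of epoch $j+1$. Since $\sqrt\tau\le\tau/\sqrt{\bar\tau}=\tau\kappa\sqrt{200c}$, (14) and Minkowski's inequality give

$$Y_{j+1}\le(1-0.8c\tau)Y_j+0.3c\tau\,b\sqrt{\alpha_{i_j+1}}.$$

Assumption 3 implies $\alpha_{i+1}\ge\alpha_i/(1+c\alpha_i)\ge\alpha_ie^{-c\alpha_i}$. Hence $(1-0.5c\tau)\sqrt{\alpha_{i_j+1}}\le\sqrt{\alpha_{i_{j+1}+1}}$, and by induction

$$Y_j\le e^{-0.8\Lambda_{i_j}}\|\theta_0-\theta^*\|+b\sqrt{\alpha_{i_j+1}}.$$

Because $\kappa^2\varepsilon^2\le4\min\{1,\kappa^2\rho\}$, this proves the claim at the ends of epochs.

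For $i_j<i<i_{j+1}$, (15) and $\tau\le1/c$ give

$$\mathrm{MSD}_i^{1/2}\le2Y_j+96\,\varepsilon\sigma\sqrt{\alpha_{i_j+1}/c}.$$

Here $\Lambda_i\le\Lambda_{i_j}+c\bar\tau$ and $\alpha_{i_j+1}\le e^{c\bar\tau}\alpha_i$, with $c\bar\tau\le1/200$. The claim follows for these iterations as well. □

*Remark 3:* For $\alpha_i=\beta/(\gamma+i)$ with $\beta\ge1/c$, the transient is $O(i^{-1.6})$. Theorem 3 thus gives the rate $O(1/i)$ under the convex hull condition, with a leading constant proportional to $df/n$ in large networks.

We can now state the optimal gain. Let $\Gamma$ be the infimum of the numbers $g$ for which some safe rule guarantees $\mathrm{MSD}_i\le g\,\alpha_i\sigma^2/c$ for all $i$, all attacks, and all problems that satisfy Assumptions 1 and 2 with $\theta_0=\theta^*$. Starting at the optimum removes the transient.

*Proposition 2:* For all $n>f\ge1$, all $d\ge1$, and all stepsizes satisfying Assumption 3,

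$$\rho/340\le\Gamma\le C\min\{1,\kappa^2\rho\}.$$

*Proof:* The upper bound is Theorem 3. For the lower bound, let $T$ be the first iteration with $\Lambda_T\ge1$. Then $cT\alpha_T\le\Lambda_T\le2$, and Theorem 2 applies. □

If $f=\lceil n/(d+1)\rceil-1\ge1$, the largest value allowed in [1], then $n\le(d+1)(f+1)\le4df$. In this case $\rho\ge1/4$, so $\Gamma$ is bounded below by an absolute constant.

## VI. Conclusion

Under the convex hull condition and with bounded condition number, the best worst-case gain of cooperation is of order $\max\{1,n/(df)\}$. About $df$ agents are enough for a safe point to exist, but reducing the error by a large factor $g$ requires on the order of $g\,df$ agents. Selecting points of the safe region does not ensure convergence, whereas deferring the unsafe part of the average attains the optimal order.

The construction establishes tightness and is not tuned for practice. Its constants are large, and we do not claim that Lemma 2 can be implemented efficiently in high dimension. We have not determined whether the factor $\kappa^2$ or the consistent broadcast in Theorem 3 is necessary, or whether the logarithm in Proposition 1 can be removed. The lower bounds use rare large samples, so light-tailed noise may permit a larger gain.

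## Appendix A
## Proof of Lemma 4

*Proof:* Index the stepsizes within the epoch, and let $\tau_t=\sum_{s\le t}\alpha_s$. If $T=1$, then $\tau=\alpha\le1/L$. Otherwise $\alpha_T\le\tau_{T-1}<\bar\tau$, so $\tau<2\bar\tau\le1/L$.

For $k\in\mathcal N$, define

$$U_{k,t}=\sum_{s\le t}\alpha_s\pi_{k,s}\big(\nabla\ell(x_{k,s-1};\xi_{k,s})-\nabla F(x_{k,s-1})\big),$$

$$\Xi^2=\max_{t\le T}\Big\|\sum_{k\in\mathcal N}U_{k,t}\Big\|^2+m\sum_{k\in\mathcal N}\max_{t\le T}\|U_{k,t}\|^2.$$

The weights $\pi_{k,s}$ and the states $x_{k,s-1}$ are determined before the samples of iteration $s$ are drawn. Thus the $U_{k,t}$ are martingales whose increments are conditionally independent across agents. Doob's $L^2$ inequality and (8) give

$$\mathbb E\Xi^2\le4(1+m)\frac2n\sigma^2\sum_{t\le T}\alpha_t^2\le16\varepsilon^2\sigma^2\alpha\tau.$$

The rest of the argument is pathwise. Put $G=\nabla F(z_0)$ and $R_t=2(A_t+r_t)$, so that $R_0=0$. For $t<T$ we have $\pi_{k,t+1}\|x_{k,t}-z_0\|\le\|M_{k,t}\|+\pi_{k,t+1}r_t$. By (8), (9), and (13),

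$$\sum_{k\in\mathcal N}\pi_{k,t+1}\|x_{k,t}-z_0\|\le R_t,\qquad\Big(m\sum_{k\in\mathcal N}\pi_{k,t+1}^2\|x_{k,t}-z_0\|^2\Big)^{1/2}\le R_t.\tag{16}$$

For a normal agent, (1) gives

$$S_{k,t}=-G\sum_{s\le t}\alpha_s\pi_{k,s}-\sum_{s\le t}\alpha_s\pi_{k,s}\big(\nabla F(x_{k,s-1})-G\big)-U_{k,t}.$$

Let $\Delta_t=L\tau_tR_{t-1}+\Xi$, which is nondecreasing in $t$. The total Byzantine weight is at most $fq_1\le\varepsilon/2$. Using Assumption 1, (8), (16), and Minkowski's inequality, we obtain

$$A_t\le\sqrt2\,\varepsilon\tau_t\|G\|+\Delta_t,\qquad\Big\|\sum_{k\in\mathcal N}S_{k,t}+\tau_tG\Big\|\le\frac\varepsilon2\tau_t\|G\|+\Delta_t.$$

Substituting into (10) yields

$$\|z_t-z_0+\tau_tG\|\le5\varepsilon\tau_t\|G\|+4\Delta_t+3\varepsilon r_t.\tag{17}$$

The right side is nondecreasing in $t$, so $r_t\le(1+5\varepsilon)\tau_t\|G\|+4\Delta_t+3\varepsilon r_t$. Since $\varepsilon\le1/100$,

$$r_t\le1.1\,\tau_t\|G\|+4.2\,\Delta_t,\qquad R_t\le3\tau_t\|G\|+11\Delta_t.\tag{18}$$

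For $1\le t<T$, we have $\tau_t<\bar\tau$, and hence $\Delta_t\le R_t/200+\Xi$. Solving (18) for $R_t$ gives

$$R_t\le4\bar\tau\|G\|+12\,\Xi\qquad(0\le t<T).\tag{19}$$

By (9) and $|\mathcal N|\ge n/2$, the left side of (15) is at most $\|z_0-\theta^*\|+2R_t$. Since $\|G\|\le L\|z_0-\theta^*\|$, (19) proves (15).

Finally, (19) and $L\tau\le1$ give $\Delta_T\le\tau\|G\|/(50\kappa)+13\,\Xi$. From (17), (18), and $\varepsilon\le1/(100\kappa)$,

$$\|z_T-z_0+\tau G\|\le9\varepsilon\tau\|G\|+5\Delta_T\le\frac{0.2\,\tau\|G\|}\kappa+65\,\Xi.$$

Now $\|G\|/\kappa\le c\|z_0-\theta^*\|$, and (2) gives (14). □
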